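\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\SWAP}{\mathrm{SWAP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\med}{median}

\title{Purity and inner product estimation via the birthday bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gong, Haferkamp, Ye and Zhang bounded the number of copies of $n$-qubit states
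needed to estimate $\tr(\rho^2)$ with $k$ qubits of memory, or $\tr(\rho\sigma)$
with $k$-qubit one-way messages, to additive error $\eps$. We give short,
self-contained proofs of their two bounds.
\begin{itemize}
\item \textbf{Lower bound.} Both tasks need
$\Omega(\med\{1/\eps^2,2^{n/2}/\eps,2^{n-k}/\eps^2\})$ copies. This sharp form of
their theorem was first obtained by Li, Liu, Tian, Qin and Lui. Our proof uses a
partial transposition, the birthday bound and one Cauchy--Schwarz inequality. It
needs no Haar integrals, permutation inequalities, martingales or Fisher
information.
\item \textbf{Upper bound.} The same number of copies suffices. We use the known
measurements, with a modified estimator and shorter variance calculations.
\end{itemize}
\end{abstract}

\section{Introduction}

The purity $\tr(\rho^2)$ indicates how noisy a quantum device is, and the inner
product $\tr(\rho\sigma)$ indicates whether two devices agree. The swap test
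estimates either quantity from $O(1/\eps^2)$ copies, provided that a whole
$n$-qubit state can be stored or transmitted. Gong, Haferkamp, Ye and
Zhang~\cite{GHYZ} asked what happens when there is room for only $k\le n$ qubits.
Throughout, $d=2^n\ge2$ and $r=2^k$, and to \emph{estimate} a number means to
output it within additive error $\eps\in(0,1)$ with probability at least $2/3$.

\begin{problem}[Inner product estimation with $k$-qubit messages]\label{prob:ip}
In every round Alice receives one copy of $\rho$ and Bob one copy of $\sigma$.
Alice sends Bob $k$ qubits and any classical message. Only classical data survive
the round. They must estimate $\tr(\rho\sigma)$.
\end{problem}

\begin{problem}[Purity estimation with $k$-qubit memory, see
Definition~\ref{def:model}]\label{prob:purity}
In every round a learner measures one copy of $\rho$, keeps $k$ qubits, and
measures them together with a second copy. Only classical data survive the round.
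The learner must estimate $\tr(\rho^2)$.
\end{problem}

The main result of~\cite{GHYZ} is a pair of bounds for these problems. We prove
both, the second in a stronger form.

\begin{theorem}[Informal, see Theorem~\ref{thm:upper}]\label{thm:upper-inf}
Non-adaptive protocols solve both problems with
$O(\med\{1/\eps^2,\sqrt d/\eps,d/(r\eps^2)\})$ copies.
\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]\label{thm:lower-inf}
Every protocol for either problem, adaptive or not, needs
$\Omega(\med\{1/\eps^2,\sqrt d/\eps,d/(r\eps^2)\})$ copies.
\end{theorem}

The lower bound in~\cite[Theorem~2]{GHYZ} has the smaller middle term
$\sqrt{d/\eps}$. Theorem~\ref{thm:lower-inf} implies it, and at $k=0$ also implies
the bound for a repeated projective measurement in~\cite[Theorem~3]{GHYZ}. The
sharp rate is due to Li, Liu, Tian, Qin and Lui~\cite{Li}. Our contribution is a
simpler proof, which runs as follows.

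We put random phases on a part of a state vector that has weight about $\eps$,
and add white noise. Averaging over the phases lowers the purity by order $\eps$.
A purity estimator must therefore notice whether its $N$ copies share their
phases or have independent ones. We pass from the first situation to the second
by repeatedly halving the blocks of copies that share phases.

No quantum information passes between the two halves of a block, so we may
transpose one half, which conjugates its phases. Halves with conjugate phases and
halves with independent phases have purifications that agree term by term, except
where the same phase occurs in both halves. The birthday bound says that this is
rare, and the costs of the halvings form a geometric series with sum
$O(\eps N/\sqrt d)$. Only the last halving, which separates the two copies in a
round, cuts through the memory. By Cauchy--Schwarz it costs $O(\eps\sqrt{Nr/d})$.

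\subsection{Related works}

\paragraph{Earlier proofs of the lower bound.}
For constant $\eps$, the bound was proved without memory in~\cite{ACQ,CCHL} and
with memory by Chen, Gong and Ye~\cite{CGY}. The proof in~\cite{GHYZ} uses
marginals of Haar random states, whose purity it controls by a fourth-moment
formula. It also imports an inequality for sums of permutation operators, a bound
on the swap operator, and a martingale concentration lemma, as stated
in~\cite{CGY}. Li et al.~\cite{Li} bound the Fisher information of the whole
transcript, by integrating the spherical Laplacian by parts and estimating a
martingale built from the scores of the rounds. Their theorem is stated for small
$\eps$ and also allows random stopping times. Differentiation along a path of
ensembles is likewise used for higher moments~\cite{Liu} and for multiplicative
error~\cite{LW}.

Of these ingredients we keep only a one-round estimate for the memory. It is
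proved in Lemma~\ref{lem:memory}, and is a relative of~\cite[Lemma~17]{CGY}
and~\cite[Lemma~4]{Li}. Correlation between rounds is the main difficulty in both
\cite{GHYZ} and~\cite{Li}. Here it is handled by the counting argument of
Lemma~\ref{lem:halve}.

\paragraph{Partial transposition and random phases.}
Bounding local measurements through their partial transposes is a standard method
in data hiding~\cite{DLT}. Harrow~\cite{Har23} applied it to purity testing, and
Ananth, Gulati and Lin~\cite{AGL} to shared versus independent Haar random states.
Closest in spirit to our proof is that of Akresh and Beckey~\cite{AB}, who combine
it with symmetric subspace identities to get $\Omega(\sqrt d)$ for constant $\eps$
and no memory. Expanding random phase states by histograms is familiar from
pseudorandom states~\cite{JLS}. A dyadic recursion similar to ours appears in
Jayram's work on Hellinger distance~\cite{Jay}.

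\paragraph{Distributed inner product estimation.}
Anshu, Landau and Liu~\cite{ALL} settled Problem~\ref{prob:ip} for $k=0$. From
them we take the idea of placing a random vector of weight $\eps$ beside a known
vector, and also Algorithm~\ref{alg:collision}. The measurement in
Algorithm~\ref{alg:swap} is the partial swap test of~\cite{GHYZ}. Our estimator
for it avoids their preliminary estimation stage and their fourth-moment
calculation.

\subsection{Outlook}
Lemma~\ref{lem:halve} places no restriction on the measurement inside a round. A
lower bound for another class of two-copy measurements therefore needs only a
replacement for Lemma~\ref{lem:memory}. The argument does not cover a memory that
stays coherent between rounds.

\subsection{Roadmap}
Section~\ref{sec:prelim} lists the three textbook facts that we use, and
Section~\ref{sec:model} fixes the model. Section~\ref{sec:lower} proves
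Theorem~\ref{thm:lower-inf}. Section~\ref{sec:upper}, which is independent of it,
proves Theorem~\ref{thm:upper-inf}.

\section{Preliminaries}\label{sec:prelim}

For a unit vector $\ket\psi$ we write $\psi=\proj\psi$. Transposes are taken in
the computational basis.

\paragraph{Distinguishing quantum states.}
Suppose that one quantum channel maps the pure states $\ket A,\ket B$ to the
states $X,Y$. Channels do not increase trace distance~\cite{Wat}, so
\begin{equation}\label{eq:pure}
|\tr M(X-Y)|\le\sqrt{1-|\langle A|B\rangle|^2}
\qquad\text{whenever }0\preceq M\preceq I.
\end{equation}

\paragraph{Distinguishing transcripts.}
Write $\chi^2(P\|Q)=\sum_x(P(x)-Q(x))^2/Q(x)$. Let $\mathbf P,\mathbf Q$ be laws
of a sequence of $T$ outcomes. Suppose that, after every history, the conditional
laws $P,Q$ of the next outcome satisfy $\chi^2(P\|Q)\le\gamma$. Then
\begin{equation}\label{eq:pinsker}
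\|\mathbf P-\mathbf Q\|_{\mathrm{TV}}\le\sqrt{T\gamma/2},
\end{equation}
by $\mathrm{KL}\le\chi^2$, the chain rule and Pinsker's inequality~\cite{CT}.

\paragraph{Haar random vectors.}
The last fact is needed only for the upper bound. A Haar random unit vector
$\ket u\in\C^q$ satisfies~\cite{Har13}
\begin{equation}\label{eq:haar}
\E\,u^{\otimes j}=\frac{\sum_{\pi\in S_j}\pi}{q(q+1)\cdots(q+j-1)}
\preceq\frac{j!\,I}{q(q+1)\cdots(q+j-1)},
\end{equation}
where $\pi$ permutes the tensor factors.

\section{Relating the two tasks}\label{sec:model}

We work in the model of~\cite{CGY,GHYZ}.

\begin{definition}[Protocols with $k$ qubits of memory]\label{def:model}
A protocol on $N$ copies has $N/2$ rounds. In a round, it measures the first copy
with operators $K_s:\C^d\to\C^r$, where $\sum_sK_s^\dagger K_s=I$. On outcome $s$,
it measures the remaining register and the second copy with a POVM
$\{G_{s,o}\}_o$ on $\C^r\otimes\C^d$. The measurements and the final answer may
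depend on a random seed and on all earlier outcomes.
\end{definition}

A protocol can refine its outcomes and ignore the extra detail, so we may assume
that every $G_{s,o}$ has rank one. A round is then a POVM on $\C^d\otimes\C^d$
with elements $\proj{v_{s,o}}=(K_s^\dagger\otimes I)G_{s,o}(K_s\otimes I)$. If
$\Pi_s$ is the projector onto the range of $K_s^\dagger$, then
\begin{equation}\label{eq:round}
(\Pi_s\otimes I)\ket{v_{s,o}}=\ket{v_{s,o}},\qquad
\tr\Pi_s\le r,\qquad
\sum_o\proj{v_{s,o}}=K_s^\dagger K_s\otimes I.
\end{equation}

\begin{claim}[{\cite{GHYZ}}]\label{claim:red}
An $N$-round protocol for Problem~\ref{prob:ip} gives a protocol for
Problem~\ref{prob:purity} on $2N$ copies.
\end{claim}

\begin{proof}
Take $\sigma=\rho$, play both parties, and hold Alice's quantum message in the
memory.
\end{proof}

It is thus enough to prove the lower bound for purity and the upper bound for
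inner products.

\section{Lower bounds for estimating purity}\label{sec:lower}

In this section $0<\eps<\frac12(1-1/d)$. This is the whole range in which a lower
bound for purity can hold: purities lie in $[1/d,1]$, so for any larger $\eps$ the
midpoint is always a correct answer.

\subsection{A bound for all measurements}

\begin{lemma}\label{lem:coin}
Estimating purity requires $N\ge1/(96\eps^2)$ copies, whatever measurements are
allowed.
\end{lemma}

\begin{proof}
This is the usual bound for a biased coin. At least one copy is needed, which
settles the case $\eps>1/8$. Otherwise take the diagonal states with entries
$(\frac34+2\eps,\frac14-2\eps,0,\dots)$ and $(\frac34,\frac14,0,\dots)$. Their
purities differ by more than $2\eps$. Their copies are classical coin flips with
$\chi^2=64\eps^2/3$, so \eqref{eq:pinsker} gives $1/3\le\sqrt{32N\eps^2/3}$.
\end{proof}

\subsection{The bound with limited memory}

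\begin{definition}[Noisy phase states]\label{def:hard}
Let $\delta=\min\{8\eps,1\}$ and $\lambda=1/(2-\delta)$. Let $p$ be the
distribution on $\{0,\dots,d-1\}$ with $p_j=\delta/d$ for all $j\ge1$. Set
$z_0=1$, let $z_1,\dots,z_{d-1}$ be independent and uniform on the unit circle,
and define
\[
\ket{\psi_z}=\sum_jz_j\sqrt{p_j}\,\ket j,\qquad
\rho_z=\lambda\psi_z+(1-\lambda)\frac Id .
\]
\end{definition}

The averages of these states are diagonal:
\begin{equation}\label{eq:mean}
\tau=\E\psi_z=(1-\delta)\proj0+\delta\frac Id,\qquad
\bar\rho=\E\rho_z=\lambda\tau+(1-\lambda)\frac Id
=\lambda(1-\delta)\proj0+\lambda\frac Id .
\end{equation}
For every $z$,
\begin{equation}\label{eq:gap}
\tr(\rho_z^2)-\tr(\bar\rho^2)=\lambda^2\bigl(1-\tr(\tau^2)\bigr)
=\frac{\delta}{2-\delta}\Bigl(1-\frac1d\Bigr)>2\eps,
\end{equation}
because this gap always exceeds $\delta/4$, and equals $1-1/d$ when $\delta=1$.

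Now take a protocol that estimates purity from $N$ copies. By adding idle rounds,
which at most doubles $N$, we may assume that $N$ is a power of two. For
$L=1,2,4,\dots,N$ let
\[
\omega_L=\bigl(\E\rho_z^{\otimes L}\bigr)^{\otimes N/L}
\]
be the input in which the phases are redrawn after every $L$ copies. Thus
$\omega_N=\E\rho_z^{\otimes N}$ and $\omega_1=\bar\rho^{\otimes N}$. Say that the
protocol \emph{accepts} if its answer exceeds the midpoint of the two purities in
\eqref{eq:gap}. It accepts $\omega_N$ with probability at least $2/3$ and
$\omega_1$ with probability at most $1/3$. So we can fix its seed such that
\begin{equation}\label{eq:test}
\tr M(\omega_N-\omega_1)\ge\frac13,\qquad\text{where}\quad
M=\sum_{\ell\text{ accepting}}F_{\ell,1}\otimes\dots\otimes F_{\ell,N/2}.
\end{equation}
Here $\ell$ ranges over transcripts, and $F_{\ell,t}\succeq0$ is the two-copy POVM
element observed in round $t$ of $\ell$. The same sum over the rejecting
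transcripts equals $I-M$.

\begin{lemma}[Splitting a block]\label{lem:halve}
For $L=2,4,\dots,N/2$, we have
$|\tr M(\omega_{2L}-\omega_L)|\le\delta\sqrt{NL/d}$.
\end{lemma}

\begin{proof}
Divide the copies into $m=N/(2L)$ consecutive blocks of length $2L$, and let
$\Gamma$ transpose the second half of every block. Since $L$ is even, $\Gamma$
transposes whole rounds, so each term of $M$ and of $I-M$ stays positive. Hence
\[
0\preceq M^\Gamma\preceq I,\qquad
\tr M(\omega_{2L}-\omega_L)=\tr M^\Gamma(\omega_{2L}^\Gamma-\omega_L^\Gamma).
\]
The transpose of $\psi_z$ is $\psi_{\bar z}$. Therefore $\omega_{2L}^\Gamma$ and
$\omega_L^\Gamma$ are obtained from $A^{\otimes m}$ and $B^{\otimes m}$ by applying
the depolarizing channel of Definition~\ref{def:hard} to every copy, where
\[
A=\E\bigl[\psi_z^{\otimes L}\otimes\psi_{\bar z}^{\otimes L}\bigr],\qquad
B=\E\bigl[\psi_z^{\otimes L}\bigr]\otimes\E\bigl[\psi_{\bar z}^{\otimes L}\bigr].
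\]

For a string $x\in\{0,\dots,d-1\}^L$, put $p_x=\prod_ip_{x_i}$, and let
$h_x\in\mathbb Z_{\ge0}^{d-1}$ count the occurrences of each \emph{nonzero}
symbol. The amplitude of $\ket{x,y}$ in
$\ket{\psi_z}^{\otimes L}\ket{\psi_{\bar z}}^{\otimes L}$ is
$\sqrt{p_xp_y}\,z^{h_x-h_y}$. Distinct monomials in $z$ are orthonormal, so
\begin{align*}
\bra{x,y}A\ket{x',y'}&=\sqrt{p_xp_yp_{x'}p_{y'}}\;
\mathbf 1[h_x-h_y=h_{x'}-h_{y'}],\\
\bra{x,y}B\ket{x',y'}&=\sqrt{p_xp_yp_{x'}p_{y'}}\;
\mathbf 1[(h_x,h_y)=(h_{x'},h_{y'})].
\end{align*}
Write $c_+$ for the coordinatewise positive part of a vector $c$. The map
$c\mapsto(c_+,(-c)_+)$ is injective, so $A$ and $B$ have the purifications
\begin{align*}
\ket A&=\sum_{x,y}\sqrt{p_xp_y}\,\ket{x,y}\otimes\ket{(h_x-h_y)_+,\,(h_y-h_x)_+},\\
\ket B&=\sum_{x,y}\sqrt{p_xp_y}\,\ket{x,y}\otimes\ket{h_x,\,h_y}.
\end{align*}
The two labels attached to $\ket{x,y}$ are equal exactly when $x$ and $y$ share no
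nonzero symbol. By a union bound over the $L^2$ pairs of positions,
\[
1-\langle A|B\rangle
=\Pr_{x,y\sim p^{\otimes L}}[x\text{ and }y\text{ share a nonzero symbol}]
\le L^2\sum_{j\ge1}p_j^2\le\frac{L^2\delta^2}{d}.
\]
Applying \eqref{eq:pure} to $M^\Gamma$, $\ket A^{\otimes m}$ and
$\ket B^{\otimes m}$ gives
\[
|\tr M(\omega_{2L}-\omega_L)|\le\sqrt{1-\langle A|B\rangle^{2m}}
\le\sqrt{2mL^2\delta^2/d}=\delta\sqrt{NL/d}.\qedhere
\]
\end{proof}

We cannot transpose half of a round. The last step nevertheless obeys the same
bound, with the memory dimension $r$ in place of $L$.

\begin{lemma}[Splitting a round]\label{lem:memory}
We have $|\tr M(\omega_2-\omega_1)|\le\delta\sqrt{Nr/d}$.
\end{lemma}

\begin{proof}
Both inputs are products over the $N/2$ rounds. By \eqref{eq:pinsker}, it suffices
to show that $\chi^2(P\|Q)\le4\delta^2r/d$, where $P$ and $Q$ are the outcome laws
of any one round \eqref{eq:round} on $\E\rho_z^{\otimes2}$ and on
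$\bar\rho^{\otimes2}$. Averaging over the phases, and using $p_i=\delta/d$ whenever
$i>j\ge0$, we get
\[
\E\rho_z^{\otimes2}-\bar\rho^{\otimes2}
=\lambda^2\,\E(\psi_z-\tau)^{\otimes2}
=\lambda^2\sum_{i\ne j}p_ip_j\ket{ij}\bra{ji}
=\frac{\lambda^2\delta}{d}\sum_{i>j}p_j
\bigl(\ket{ij}\bra{ji}+\ket{ji}\bra{ij}\bigr).
\]
Fix an outcome $(s,o)$ and write $v=v_{s,o}$. Put $a_j=(I\otimes\bra j)v$,
$b_j=(\bra j\otimes I)v$ and $R_j=\sum_{i>j}\proj i$. By \eqref{eq:round} we have
$a_j=\Pi_sa_j$, and hence
\[
P(s,o)-Q(s,o)=\frac{2\lambda^2\delta}{d}\,
\mathrm{Re}\sum_jp_j\langle a_j,\Pi_sR_jb_j\rangle .
\]
By \eqref{eq:mean}, $\bar\rho\succeq\lambda I/d$ and $\bar\rho\succeq\lambda\tau$.
Thus $\sum_jp_j\|a_j\|^2=\bra vI\otimes\tau\ket v\le d\,Q(s,o)/\lambda^2$.
Cauchy--Schwarz and $\lambda\le1$ now give
\[
\frac{(P(s,o)-Q(s,o))^2}{Q(s,o)}
\le\frac{4\delta^2}{d}\sum_jp_j\|\Pi_sR_jb_j\|^2
=\frac{4\delta^2}{d}\sum_jp_j\bra v\bigl(\proj j\otimes R_j\Pi_sR_j\bigr)\ket v .
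\]
Summing over the outcomes with \eqref{eq:round},
\[
\chi^2(P\|Q)\le\frac{4\delta^2}{d}\sum_{j,s}p_j\bra jK_s^\dagger K_s\ket j\,
\tr(R_j\Pi_sR_j)\le\frac{4\delta^2r}{d}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0\le k\le n$ and $0<\eps<\frac12(1-1/d)$. Every protocol for
Problem~\ref{prob:ip} or Problem~\ref{prob:purity} uses
$\Omega(\med\{1/\eps^2,\sqrt d/\eps,d/(r\eps^2)\})$ copies, with an absolute
implied constant.
\end{theorem}

\begin{proof}
Telescope \eqref{eq:test} through $\omega_N,\omega_{N/2},\dots,\omega_1$.
Lemmas~\ref{lem:halve} and~\ref{lem:memory} give
\[
\frac13\le\frac{\delta N}{\sqrt d}\sum_{i\ge1}2^{-i/2}+\delta\sqrt{\frac{Nr}{d}}
\le\frac{20\,\eps N}{\sqrt d}+8\eps\sqrt{\frac{Nr}{d}} .
\]
One of the last two terms is at least $1/6$, so
$N=\Omega(\min\{\sqrt d/\eps,d/(r\eps^2)\})$. Lemma~\ref{lem:coin} gives
$N=\Omega(1/\eps^2)$. Since $1/\eps^2\le d/(r\eps^2)$, the larger of these two
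bounds is the median. Claim~\ref{claim:red} transfers it to Problem~\ref{prob:ip}.
\end{proof}

\section{Upper bounds for estimating inner products}\label{sec:upper}

As in~\cite{ALL,GHYZ}, Alice and Bob measure in a common random basis. By
\eqref{eq:haar}, a Haar random orthonormal basis $\ket{u_1},\dots,\ket{u_q}$ of
$\C^q$ satisfies
\begin{equation}\label{eq:basis}
\E\sum_xu_x\otimes u_x=\frac{I+\SWAP_q}{q+1},
\end{equation}
where $\SWAP_q$ exchanges two copies of $\C^q$.

\subsection{With quantum messages}

\begin{algorithm}[Partial swap test, one round]\label{alg:swap}
Let $q=d/r$. Alice and Bob measure their last $n-k$ qubits in a common Haar random
basis of $\C^q$, with outcomes $x$ and $y$. Alice sends $x$ and her first $k$
qubits. Bob measures $\SWAP_r$ on these and his own first $k$ qubits, with outcome
$\xi=\pm1$. He outputs $Z=\xi\,((q+1)\mathbf 1[x=y]-1)$.
\end{algorithm}

\begin{lemma}\label{lem:swap}
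$\E Z=\tr(\rho\sigma)$ and $\Var Z\le2d/r$.
\end{lemma}

\begin{proof}
By \eqref{eq:basis},
$\E Z=\tr[(\SWAP_r\otimes\SWAP_q)(\rho\otimes\sigma)]=\tr(\rho\sigma)$ and
$\Pr[x=y]\le2/(q+1)$. Hence $\E Z^2=1+(q^2-1)\Pr[x=y]\le2q-1$.
\end{proof}

\subsection{With classical messages}

\begin{algorithm}[Collision estimator~\cite{ALL}, one batch]\label{alg:collision}
Alice and Bob each measure $m\le d$ copies in one common Haar random basis of
$\C^d$, with outcomes $x_1,\dots,x_m$ and $y_1,\dots,y_m$. Alice sends her
outcomes. Bob outputs $Y=m^{-2}\sum_{i,j}Z_{ij}$, where
$Z_{ij}=(d+1)\mathbf 1[x_i=y_j]-1$.
\end{algorithm}

\begin{lemma}\label{lem:collision}
$\E Y=\tr(\rho\sigma)$ and $\Var Y=O(d/m^2)$.
\end{lemma}

\begin{proof}
We first bound the variance of the collision probability
$g=\sum_x\tr(u_x\rho)\tr(u_x\sigma)$. Put $\alpha=\tr(u_1\rho)$ and
$\beta=\tr(u_1\sigma)$. Given $u_1$, the other vectors form a Haar random basis of
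its orthogonal complement. So \eqref{eq:basis} in dimension $d-1$ gives
\[
\E[g\mid u_1]=\alpha\beta+\frac{(1-\alpha)(1-\beta)+\tr(\rho\sigma)
-2\,\mathrm{Re}\bra{u_1}\rho\sigma\ket{u_1}+\alpha\beta}{d}.
\]
Since $|\bra{u_1}\rho\sigma\ket{u_1}|\le\sqrt{\alpha\beta}$, this differs from the
constant $(1+\tr(\rho\sigma))/d$ by at most $\alpha\beta+2(\alpha+\beta)/d$. By
\eqref{eq:haar}, $\E\alpha^4$ and $\E\beta^4$ are at most $24/d^4$. Thus both
$\alpha\beta$ and $\E[g\mid u_1]$ have standard deviation $O(d^{-2})$. The basis
vectors are exchangeable, so
\[
\Var g=d\,\Cov(\alpha\beta,g)
=d\,\Cov\bigl(\alpha\beta,\E[g\mid u_1]\bigr)=O(d^{-3}).
\]

Lemma~\ref{lem:swap} with $r=1$ gives $\E Z_{ij}=\tr(\rho\sigma)$ and
$\Var Z_{ij}\le2d$. If exactly one of $i=i'$ and $j=j'$ holds, then
$\Cov(Z_{ij},Z_{i'j'})\le6$, because by \eqref{eq:haar} three outcomes coincide
with probability at most $6/((d+1)(d+2))$. If neither holds, the two variables are
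independent given the basis, and their covariance is $(d+1)^2\Var g=O(1/d)$. As
$m\le d$,
\[
\Var Y\le\frac{2d}{m^2}+\frac{12}{m}+O\Bigl(\frac1d\Bigr)
=O\Bigl(\frac d{m^2}\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0\le k\le n$ and $0<\eps<1$. Problems~\ref{prob:ip} and~\ref{prob:purity}
have non-adaptive protocols that use
$O(\med\{1/\eps^2,\sqrt d/\eps,d/(r\eps^2)\})$ copies.
\end{theorem}

\begin{proof}
By Chebyshev's inequality, an unbiased estimator with variance at most $\eps^2/3$
suffices. We get one by averaging $\lceil6d/(r\eps^2)\rceil$ independent runs of
Algorithm~\ref{alg:swap}. We get another by averaging $O(1+d/(m\eps)^2)$
independent runs of Algorithm~\ref{alg:collision} with
$m=\min\{d,\lceil\sqrt d/\eps\rceil\}$, at a cost of
\[
O\Bigl(m+\frac{d}{m\eps^2}\Bigr)
=O\Bigl(\max\Bigl\{\frac1{\eps^2},\frac{\sqrt d}{\eps}\Bigr\}\Bigr)
\]
copies. Since $1/\eps^2\le d/(r\eps^2)$, the smaller of the two costs is of the
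order of the median. Claim~\ref{claim:red} gives the protocol for purity.
\end{proof}

\end{document}
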